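# An $\varepsilon^{-2}$ List Length Threshold for Structured Output Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured output ranking learns a linear score from lists of outputs sampled for each input. We determine how long these lists must be for the ranking risk itself to be minimized efficiently. We assume only that some linear score is Bayes optimal, so the relation between score and loss is unknown and may differ for every input. For $d$ features of $b$ bits, we give a cutting plane algorithm that returns a linear score of excess risk $\varepsilon$, with total sample size and running time $\mathrm{poly}(d,b,\log\frac1\varepsilon)\,\varepsilon^{-2}$. No margin, smoothness or distributional condition is needed, and the score is near optimal at every cutoff of a cascade. We then show, under the learning with errors assumption, that no polynomial time algorithm reaches this accuracy from lists of length $\mathrm{poly}(d,b)\,\varepsilon^{-2+\gamma}$, for any fixed $\gamma>0$. Lists of length two suffice statistically, so the threshold is purely computational.

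## 1 Introduction

A common way to train a structured predictor is to sample candidate outputs for each input and learn a score that orders them by their loss. Blaschko, Mittal and Rahtu [5] bound the resulting ranking risk [1] by a slack rescaled or a margin rescaled hinge loss. They show that a cutting plane for the complete preference graph can be found in $\mathcal O(n\log n)$ time (see also [2, 16]), which lets them train on about $10^5$ windows per image. Their work raises two questions. Can the ranking risk itself be minimized efficiently when the optimal score is linear? And what is gained from many outputs per input, compared with a few outputs from each of many inputs?

Known methods do not settle the first question. Convex pairwise surrogates are generally inconsistent [12], and both hinge losses fail here already in two dimensions (Section 2). Empirical risk minimization converges at the rate $n^{-1/2}$ [7, 9], but it is a nonconvex problem. When all inputs share one link between score and loss, the setting is a monotone single-index model. The Isotron and related methods [15, 17, 18, 19] learn such models efficiently under a bound on the norm of the weights times the Lipschitz constant of the link, a product that can be exponentially large. Wang et al. [24] allow general monotone links and adversarial noise, but require Gaussian features. On the second question, Aiyer and Shao [3] study how many repeated comparisons per context make a ranking of finitely many items statistically recoverable. In our setting pairs are statistically sufficient, and the obstacle is computation.

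We answer both questions with matching exponents. A cutting plane algorithm (Section 3) reaches excess risk $\varepsilon$ in time $\mathrm{poly}(d,b,\log\frac1\varepsilon)\,\varepsilon^{-2}$, even when every input has its own unknown link (Theorem 1). To our knowledge, the rate $n^{-1/2}$ was not known to be attainable in polynomial time for arbitrary distributions even with a single link. Conversely, lists that are shorter by a fixed power of $1/\varepsilon$ make the problem intractable under a standard cryptographic assumption (Theorem 2).

Several tools come from earlier work. We use outlier removal as developed for noisy halfspaces [6, 13], and we look for cuts in slabs of the current score, as in [8]. Lemma 2 is a variant of the covariance argument of Kalai [18]. The use of bounded precision to limit chains of comparisons is inspired by [20]. The lower bound combines moment matching [21] with the idea of mixing lattices of different spacings, which underlies the hardness of halfspaces with Massart noise [10, 11]. The main new step is Lemma 5. It shows that crude local regression tests control the error at the scale $n^{-1/2}$, although the link cannot be estimated at that rate.

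## 2 Structured Output Ranking

An input $x$ is drawn from an arbitrary distribution. Given $x$, outputs are drawn independently from a distribution that may depend on $x$. Each output has a feature vector $\phi\in\mathbb Z^d$ with $\|\phi\|_\infty\le2^b$ and a loss $\Delta\in[0,1]$. A *list of length $k$* consists of the features and losses of $k$ outputs of one fresh input. The learner sees only lists, and it may use all the information in them.

For two outputs of the same input, with scores $g$ and $g'$, the risk is

$$R(g)=\mathbb E\Big[|\Delta-\Delta'|\Big(\mathbf 1\big((\Delta'-\Delta)(g-g')<0\big)+\tfrac12\mathbf 1(g=g')\Big)\Big].\tag{1}$$

If pairs are formed across images, as is allowed in [5], we regard the pooled population as a single input. Write $u=u_x(\phi)=1-\mathbb E[\Delta\mid x,\phi]$ for the *utility* of an output. Then

$$R(g)=\tfrac12\mathbb E|\Delta-\Delta'|-\tfrac12\mathbb E\big[(u-u')\operatorname{sign}(g-g')\big].\tag{2}$$

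Ranking by $u$ therefore attains the Bayes risk $R^*$. We write $R(w)$ for the risk of the score $\langle w,\phi\rangle$.

**Definition 1 (Well specified).** *A distribution is well specified if there is a $w^*\in\mathbb R^d$ such that, for almost every $x$, the utility $u_x(\phi)$ is a nondecreasing function of $\langle w^*,\phi\rangle$. This function, the link, may depend on $x$.*

By (2), this says exactly that $R(w^*)=R^*$ for some $w^*$. The standard VC bound shows that minimizing the empirical risk on $\mathcal O(d/\varepsilon^2)$ lists of length two gives excess risk $\varepsilon$. Any method needs $\Omega(\varepsilon^{-2})$ outputs in total: take $\phi$ uniform on $\{0,1\}$, $u(0)=\frac12$ and $u(1)=\frac12\pm8\varepsilon$, so that the learner must identify the sign.

A cascade keeps the highest scoring fraction $\alpha$ of the outputs of $x$, with ties broken at random. Let $V_x(w,\alpha)=\mathbb E[u\,\mathbf 1(\text{kept})\mid x]$, and define the *cascade regret*

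$$\rho_x(w)=\max_{0\le\alpha\le1}\big(V_x(w^*,\alpha)-V_x(w,\alpha)\big)\in[0,1].$$

For $g=\langle w,\phi\rangle$ we have $\int_0^1V_x(w,\alpha)\,d\alpha=\frac12\mathbb E[u\,(1+\operatorname{sign}(g-g'))\mid x]$. Hence (2) gives

$$R(w)-R^*=2\,\mathbb E_x\int_0^1\big(V_x(w^*,\alpha)-V_x(w,\alpha)\big)\,d\alpha\le2\,\mathbb E_x\rho_x(w).\tag{3}$$

The next example, in the style of [22], shows that more data does not make the hinge objectives reach $R^*$.

**Proposition 1.** *There is a well specified distribution with $d=2$ for which the linear score minimizing the expected hinge loss, under either rescaling, has excess risk $1/120$.*

*Proof.* Take three inputs with probabilities $\frac{19}{40},\frac{19}{40},\frac1{20}$. Each has two equally likely feature vectors $0$ and $\psi$, where $\psi=(1,0),(0,1),(1,-2)$ respectively. Losses are binary, with $u(0)=\frac13$ and $u(\psi)=\frac23$, so $w^*=(3,1)$ is optimal.

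For binary losses the two rescalings coincide. Up to a positive factor and an additive constant, the objective is $\mathbb E\,\Psi(\langle w,\psi\rangle)$ with $\Psi(m)=4(1-m)_++(1+m)_+$. This function is 4-Lipschitz and satisfies $\Psi(m)\ge\Psi(1)+|m-1|$. Moving an $\ell_1$ distance $t$ from $w=(1,1)$ raises the first two terms by at least $19t/40$ and lowers the third by at most $16t/40$. Thus $(1,1)$ is the unique minimizer. It reverses the order on the third input, at cost $\frac1{20}\cdot\frac12\cdot\frac13$. ∎

## 3 $\tilde{\mathcal O}(\varepsilon^{-2})$ Cutting Plane Algorithm

We search for a point of the cone

$$\mathcal W=\big\{w:\ \langle w,\psi\rangle>0\text{ for all }\psi\in\mathbb Z^d\text{ with }\|\psi\|_\infty\le2^{b+1}\text{ and }\langle w^*,\psi\rangle>0\big\}.$$

Within any list, every $w'\in\mathcal W$ satisfies

$$u_i<u_j\ \Longrightarrow\ \langle w',\phi_i\rangle<\langle w',\phi_j\rangle.\tag{4}$$

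Cramer's rule, applied to the feasible system $\langle w,\psi\rangle\ge1$, gives an integer vector $w^\circ\in\mathcal W$ with entries of magnitude at most $d!\,2^{(b+1)d}$. The ball of radius $1/(d2^{b+2})$ around $w^\circ$ lies in $\mathcal W$.

A *valid cut* at $w$ is a vector $h$ with $\langle h,w\rangle\le0<\langle h,w'\rangle$ for all $w'\in\mathcal W$. We use the following guarantee of the finite precision ellipsoid method [14, Theorem 3.2.1 and its proof]. Given the above bounds on the ball, the method cannot receive a valid cut at each of its first $T=\mathrm{poly}(d,b)$ queries. These queries are rational with bit length $\mathrm{poly}(d,b)$, and each step takes time polynomial in $d$, $b$ and the length of the cut. We scale queries to be integral. Fix an integer $L=\mathrm{poly}(d,b)$ such that all score differences, under $w^\circ$ or under any query, are below $2^L$.

Given $\varepsilon,\delta\in(0,\frac12)$, let $\ell=\lceil C_0\log(db/(\varepsilon\delta))\rceil$ for a large absolute constant $C_0$. Set

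$$H=3(d+1)^2(\ell+b),\qquad \beta=8(d+1)H,\qquad \kappa=\frac1{100\beta^2},\qquad \theta=\frac{\kappa}{128\beta},$$

$$J=2\ell(\ell+1),\qquad N_0=\frac{16\beta\sqrt{d\ell}}{\kappa},\qquad \Lambda=(L+1)(\ell+1)\Big(\frac2\theta+1\Big)\frac{8\beta}\theta(2\beta L+2),$$

and $K=\lceil2\Lambda(2JN_0+1)\rceil$. These quantities and their reciprocals are bounded by polynomials in $d,b,\ell$. For large $C_0$, both $d+1$ and all list lengths below are at most $2^\ell$.

For a distribution $\mu$ on the items of a list and a function $f$ on the items, let $\bar f_\mu$ be the mean of $f$. Let $\operatorname{rg}_\mu(f)$ be its maximum minus its minimum on the support, and let $D_\mu(f)=\mathbb E|f_I-f_{I'}|$ for independent $I,I'\sim\mu$. Note that $\mathbb E_\mu|f-\bar f_\mu|\le D_\mu(f)$. We identify a set of items with its uniform distribution.

**Definition 2 (Round set).** *A set $P$ of items is round if $\operatorname{rg}_P(f)\le\beta D_P(f)$ for every linear function $f$ of the features.*

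**Lemma 1.** *In any set of $m\le2^\ell$ items, a round subset of size at least $m/2$ can be found in time $m\cdot\mathrm{poly}(d,b,\ell)$, using only the features.*

*Proof.* Put $a_i=(1,\phi_i)$, and let $M=\sum a_ia_i^\top$ over the current set. In one pass, delete all items with $a_i^\top M^+a_i>2H(d+1)/m$. These quantities sum to at most $d+1$, so a pass deletes fewer than $m/(2H)$ items. Stop as soon as the new matrix $M'$ satisfies $M'\succeq M/2$.

The product of the nonzero eigenvalues of $M$ is a positive integer of size at most $4^{(\ell+b)(d+1)}$. A pass that does not stop either lowers the rank, or preserves the range and at least halves this product. There are thus at most $H$ passes, and the final set $P$ has at least $m/2$ items.

For affine $f$ and $i\in P$, Cauchy–Schwarz and the stopping rule give $f_i^2\le\frac\beta2\mathbb E_Pf^2$. If $f$ is centered on $P$, then $\max f^2\le\frac\beta2\max|f|\cdot\mathbb E_P|f|$. Hence $\max|f|\le\frac\beta2D_P(f)$. ∎

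For a distribution $\mu$ with feature covariance $\Sigma$, write $\|w\|=(w^\top\Sigma w)^{1/2}$. For $v$ in the range of $\Sigma$, write $\|v\|_*=(v^\top\Sigma^+v)^{1/2}$.

---

**Algorithm 1** Finding a cut from one list.

**Input:** a query $w$, and a list whose length $k$ is a power of two

1. Sort the list by increasing score $s_i=\langle w,\phi_i\rangle$, breaking ties by order of arrival.
2. For each dyadic interval of the sorted list, apply Lemma 1 repeatedly to the remaining items. This partitions the interval into at most $\ell+1$ round sets, called *pieces*.
3. For each pair of pieces $P,P'$ with $m=\min(|P|,|P'|)\ge\sqrt k$:
   - Set $\mu=\frac12(P+P')$, $\Sigma=\operatorname{Cov}_\mu(\phi)$, $v=\operatorname{Cov}_\mu(1-\Delta,\phi)$ and $\nu=\sqrt{d\ell/m}$.
   - Test whether
   $$\|v\|_*\ge\nu/\kappa\qquad\text{and}\qquad\langle v,w\rangle\le\kappa\|v\|_*\|w\|.\tag{5}$$
   - If so, **return** $h=v-\langle v,w\rangle_+\Sigma w/\|w\|^2$, read as $h=v$ when $\|w\|=0$.
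4. **Return** "no cut".

---

**Algorithm 2** Training.

1. For each of the first $T$ queries $w$ of the ellipsoid method:
   - For $j=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$, draw $\lceil4\ell^2/(2^j\varepsilon)\rceil$ fresh lists. Their length is the least power of two that is at least $(K+4)^24^j$.
   - Run Algorithm 1 on each list. If a cut is found, pass it to the ellipsoid method. Otherwise **return** $w$.
2. **Return** $0$.

---

The first condition in (5) says that linear regression on all features explains a significant part of the loss under $\mu$. The second says that the current score, with a nonnegative slope, explains almost none of that part.

### 3.1 Complexity

The dyadic tree has at most $\ell+1$ levels, each containing $k$ items. By Lemma 1, all pieces are found in time $k\cdot\mathrm{poly}(d,b,\ell)$. At most $(\ell+1)\sqrt k$ pieces have size at least $\sqrt k$, so there are at most $(\ell+1)^2k$ tests.

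Each test takes time $\mathrm{poly}(d,b,\ell)$ once the first and second moments of the pieces are stored. The conditions (5) can be decided in rational arithmetic by squaring. Real losses may first be rounded at random to $\{0,1\}$, which preserves the utilities.

One iteration of Algorithm 2 uses $\mathcal O(\ell^2/\varepsilon)$ inputs and $\sum_j\mathcal O(\ell^2K^22^j/\varepsilon)=\mathcal O(\ell^2K^2/\varepsilon^2)$ outputs. The total sample size, number of tests and running time are therefore $\mathrm{poly}(d,b,\ell)\,\varepsilon^{-2}$.

## 4 Generalization Bounds

For a tested mixture $\mu$, let $\bar v=\operatorname{Cov}_\mu(u,\phi)$. Call a list *typical* if $\|v-\bar v\|_*\le\nu$ for every pair in step 3 of Algorithm 1.

Condition on the query, the input and the features, which fixes the pieces. In whitened coordinates, $v-\bar v$ has at most $d$ entries. Each has the form $\sum_i\mu_i(1-\Delta_i-u_i)f_i$ with $\sum_i\mu_if_i^2=1$. Since $\mu_i\le1/m$, Hoeffding's inequality gives

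$$\Pr\big(\|v-\bar v\|_*>\nu\big)\le2de^{-2\ell}.\tag{6}$$

We first show that cuts from typical lists are valid. We then show that a typical list without a cut is almost optimally ordered.

**Lemma 2.** *Let $\mu$ be an equal mixture of two round sets, and let $w'\in\mathcal W$. Then*

$$\langle\bar v,w'\rangle\ge\frac{D_\mu(u)}{8\beta}\|w'\|\qquad\text{and}\qquad\frac{D_\mu(u)}{8\beta}\le\|\bar v\|_*\le3\beta D_\mu(u).$$

*Proof.* For independent $I\sim P$ and $I'\sim P'$ and any $f$,

$$D_\mu(f)=\tfrac14D_P(f)+\tfrac14D_{P'}(f)+\tfrac12\mathbb E|f_I-f_{I'}|.\tag{7}$$

For linear $f$ it follows that

$$\operatorname{rg}_\mu(f)\le\operatorname{rg}_P(f)+\operatorname{rg}_{P'}(f)+|\bar f_P-\bar f_{P'}|\le4\beta D_\mu(f).$$

Let $f=\langle w',\phi\rangle$. By (4), any superlevel set of $u$ and any superlevel set of $f$ are nested. The indicators of nested sets with masses $p\le p'$ have covariance $p(1-p')\ge p(1-p)\,p'(1-p')$. Also $D_\mu(f)=\int2p_t(1-p_t)\,dt$, where $p_t=\mu(f>t)$, and likewise for $u$. Integrating over both levels gives $\operatorname{Cov}_\mu(u,f)\ge\frac14D_\mu(u)D_\mu(f)$.

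The first claim now follows from $\|w'\|\le\frac12\operatorname{rg}_\mu(f)\le2\beta D_\mu(f)$. It implies the lower bound on $\|\bar v\|_*$, because $D_\mu(u)>0$ forces $\|w'\|>0$ by (4). Finally, every linear $f$ satisfies

$$\operatorname{Cov}_\mu(u,f)\le\tfrac12D_\mu(u)\operatorname{rg}_\mu(f)\le2\beta D_\mu(u)D_\mu(f)\le2\sqrt2\,\beta D_\mu(u)\sqrt{\operatorname{Var}_\mu f}.\qquad∎$$

**Lemma 3.** *A cut returned on a typical list is valid.*

*Proof.* By construction $\langle h,w\rangle\le0$. By (5), $\|\bar v\|_*\ge(1-\kappa)\|v\|_*>0$. So $u$ is not constant under $\mu$, and $\|w'\|>0$ for every $w'\in\mathcal W$. Lemma 2 gives

$$\langle\bar v,w'\rangle\ge\frac{\|\bar v\|_*\|w'\|}{24\beta^2}\ge4\kappa(1-\kappa)\|v\|_*\|w'\|.$$

By (5) again, both $v-\bar v$ and $h-v$ have dual norm at most $\kappa\|v\|_*$. Hence $\langle h,w'\rangle\ge(2-4\kappa)\kappa\|v\|_*\|w'\|>0$. ∎

In Lemmas 4–6, we fix a typical list of length $k$ on which Algorithm 1 finds no cut, and we put $N=N_0\sqrt k$. An ordered pair of pieces $(P,P')$ is *separated* if $\Gamma=\bar s_{P'}-\bar s_P\ge0$ and both $\operatorname{rg}_P(s)$ and $\operatorname{rg}_{P'}(s)$ are at most $\theta\Gamma$.

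**Lemma 4.** *If $(P,P')$ is separated and $\min(|P|,|P'|)\,D_\mu(u)\ge N$, then*

$$\bar u_{P'}-\bar u_P>\theta\big(D_P(u)+D_{P'}(u)\big).$$

*Proof.* Since $D_\mu(u)\le1$, we have $m\ge N\ge\sqrt k$, so the pair was tested. Lemma 2 gives $\|\bar v\|_*\ge N/(8\beta m)\ge2\nu/\kappa$. Thus $\|v\|_*\ge\frac34\|\bar v\|_*$, and the first condition in (5) holds.

Suppose the conclusion fails. Then $\bar u_{P'}-\bar u_P\le4\theta D_\mu(u)$ by (7). Moreover $\operatorname{Cov}_P(u,s)\le\frac12D_P(u)\theta\Gamma$, and likewise for $P'$. Therefore

$$\langle\bar v,w\rangle=\tfrac14(\bar u_{P'}-\bar u_P)\Gamma+\tfrac12\operatorname{Cov}_P(u,s)+\tfrac12\operatorname{Cov}_{P'}(u,s)\le2\theta D_\mu(u)\Gamma.$$

As $\Gamma\le2\|w\|$ and $D_\mu(u)\le8\beta\|\bar v\|_*$, this is at most $\frac\kappa4\|\bar v\|_*\|w\|$. Adding the error $\nu\|w\|$ gives

$$\langle v,w\rangle\le\tfrac{3\kappa}4\|\bar v\|_*\|w\|\le\kappa\|v\|_*\|w\|.$$

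Both conditions in (5) then hold, a contradiction. ∎

The difficulty is that a few good outputs with low scores might be hidden among many correctly placed ones. The next lemma shows that outlier removal exposes them: some piece has high utility on average.

**Lemma 5.** *Let $c\in[0,1]$, and let $A$ be a prefix of the sorted list with all scores at most $s_0$. If $\sum_{i\in A}(u_i-c)_+\ge\Lambda(2JN+1)$, then some piece $P\subseteq A$ satisfies*

$$\sum_{i\in P}(u_i-c)_+\ge2N,\qquad\bar u_P>c,\qquad\operatorname{rg}_P(s)\le\theta(s_0-\bar s_P).$$

*Proof.* Give item $i$ the weight $(u_i-c)_+\le1$. Greedily cut from $A$ a sequence of $\Lambda$ disjoint intervals, each of weight at least $2JN$. An interval is a disjoint union of at most $2\ell$ dyadic intervals, and so of at most $J$ pieces. In each interval, choose a piece of weight at least $2N$.

Call a chosen piece *high* if $\bar u_P>c$, and *low* otherwise. A low piece satisfies

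$$D_P(u)\ge2\,\mathbb E_P(u-\bar u_P)_+\ge4N/|P|\ge2^{-\ell}.\tag{8}$$

Color the chosen pieces by two attributes. The first is the class of the integer $\operatorname{rg}_P(s)$ among $\{0\},[1,2),\dots,[2^{L-1},2^L)$. The second is either "high" or, for a low piece, the dyadic class of $D_P(u)\in[2^{-\ell},1)$. There are at most $(L+1)(\ell+1)$ colors.

Take the most frequent color and retain every $(2/\theta+1)$-th piece of that color. Between two successive retained pieces lie $2/\theta$ pieces in disjoint intervals, each with at least half the score range of either. Successive retained pieces are therefore separated. If the color is high, the first retained piece proves the lemma, since the second has mean score at most $s_0$.

It remains to exclude a low color, for which $D_P(u)\in[D,2D)$ with a common $D>0$. By (7) and (8), Lemma 4 applies to successive retained pieces, so their mean utilities increase by more than $2\theta D$ at each step. Keep every $(8\beta/\theta)$-th of them. This leaves pieces $P_1,\dots,P_M$, with $M=2\beta L+2$, such that

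$$\bar u_{P_{r+1}}-\bar u_{P_r}>16\beta D.\tag{9}$$

Let the *core* of $P_r$ consist of its items with $|u_i-\bar u_{P_r}|\le8\beta D$. By Markov's inequality, the core omits at most a fraction $1/(4\beta)$ of $P_r$. Put $z_i=\langle w^\circ,\phi_i\rangle\in\mathbb Z$, and let $z_r^-$ and $z_r^+$ be the least and greatest values of $z$ on the core. By (9) and (4), $z_r^+<z_{r+1}^-$. Roundness gives

$$\operatorname{rg}_{P_r}(z)\le\beta D_{P_r}(z)\le\beta(z_r^+-z_r^-)+\tfrac12\operatorname{rg}_{P_r}(z).$$

Hence $\operatorname{rg}_{P_r}(z)\le2\beta(z_{r+1}^--z_r^-)$ for $r<M$.

Let $t=\min\{z_i:u_i>c\}$. For $r<M$, the utilities in the core of $P_r$ are below $\bar u_{P_{r+1}}\le c$, so $t-z_r^-\ge1$ by (4). On the other hand, $P_r$ has positive weight and so contains an item with $z_i\ge t$. Thus $t-z_r^-\le2\beta(z_{r+1}^--z_r^-)$, or equivalently

$$t-z_{r+1}^-\le\Big(1-\frac1{2\beta}\Big)(t-z_r^-).$$

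Iterating gives $1\le t-z_{M-1}^-\le e^{-L}2^L<1$, a contradiction. ∎

Define the *regret of a list* as

$$G=\max_{B,B^*}\Big(\sum_{i\in B^*}u_i-\sum_{i\in B}u_i\Big),$$

where $B$ is a suffix of the sorted list and $B^*$ is any set of $|B|$ items.

**Lemma 6.** *A typical list without a cut has $G\le K\sqrt k$.*

*Proof.* Split the list into a prefix $A$ and a suffix $B$, and let $s_0$ lie weakly between their scores. By continuity, some $c\in[0,1]$ satisfies

$$\sum_A(u_i-c)_+=\sum_B(c-u_i)_+=:F.$$

Suppose $F\ge\Lambda(2JN+1)$, and take $P\subseteq A$ from Lemma 5. The statement of Lemma 4, and hence the proof of Lemma 5, is unchanged by reversing the list and replacing $(s,z,u,c)$ with $(-s,-z,1-u,1-c)$. So there is also a piece $P'\subseteq B$ with

$$\sum_{P'}(c-u_i)_+\ge2N,\qquad\bar u_{P'}<c,\qquad\operatorname{rg}_{P'}(s)\le\theta(\bar s_{P'}-s_0).$$

The pair $(P,P')$ is separated. For independent $I\sim P$ and $I'\sim P'$, Jensen's inequality gives $\mathbb E|u_I-u_{I'}|\ge\mathbb E_P(u-\bar u_{P'})_+\ge2N/|P|$. Symmetrically, it is at least $2N/|P'|$. By (7), Lemma 4 applies and gives $\bar u_{P'}>\bar u_P$, which is false.

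Thus $F<\Lambda(2JN+1)\le\frac12K\sqrt k$. For $|B^*|=|B|$ we conclude that

$$\sum_{B^*}u_i-\sum_Bu_i=\sum_{B^*\setminus B}(u_i-c)+\sum_{B\setminus B^*}(c-u_i)\le2F.\qquad∎$$

**Theorem 1 (Optimal Rate in Near-Linear Time).** *For every well specified distribution, with probability at least $1-\delta$, Algorithm 2 returns a vector $w$ such that*

$$\mathbb E_x\rho_x(w)\le\varepsilon\qquad\text{and}\qquad R(w)\le R^*+2\varepsilon.$$

*Its running time, its total number of outputs, and hence its list lengths are at most $\mathrm{poly}(d,b,\log\frac1{\varepsilon\delta})\,\varepsilon^{-2}$.*

*Proof.* The resource bounds are in Section 3.1. We first show that, for fixed $x$ and $w$, a list of length $k$ satisfies

$$\Pr\big(G\ge k\rho_x(w)-4\sqrt k\big)\ge\tfrac12.\tag{10}$$

Since the outputs are exchangeable, we may suppose that ties are broken by independent uniform keys. Let $\alpha$ attain $\rho_x(w)$. Let $B$ and $B^*$ be the items kept by the population rules for $w$ and $w^*$ at this $\alpha$, using those keys. Then $B$ is a suffix, and

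$$G\ge\Big(\sum_{B^*}u_i-\sum_Bu_i\Big)-\big||B^*|-|B|\big|.$$

The two differences have means $k\rho_x(w)$ and $0$, and variances at most $k$. Chebyshev's inequality gives (10).

Now let $w$ be a query with $\mathbb E_x\rho_x(w)>\varepsilon$. With $j$ ranging over the at most $\ell$ scales of Algorithm 2,

$$\rho_x(w)\le\frac\varepsilon2+\sum_j2^{-j}\,\mathbf 1\big(\rho_x(w)>2^{-j}\big).$$

So some $j$ has $\Pr(\rho_x(w)>2^{-j})\ge2^j\varepsilon/(2\ell)$. By (10), each list at that scale has $G>K\sqrt k$ with probability at least $2^j\varepsilon/(4\ell)$. Such a list is therefore drawn except with probability $e^{-\ell}$. If it is typical, Lemma 6 shows that it yields a cut.

Take a union bound over the $T$ queries and, using (6), over all tests. For large $C_0$, with probability at least $1-\delta$, all lists are typical and every query with $\mathbb E_x\rho_x(w)>\varepsilon$ receives a cut. By Lemma 3 all cuts are then valid, so some query among the first $T$ receives none. That query is returned, and it satisfies $\mathbb E_x\rho_x(w)\le\varepsilon$. The risk bound follows from (3). ∎

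## 5 Hardness for Shorter Lists

We use the decision form of learning with errors [23], with a short secret [4].

**Assumption (LWE).** *Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with parameter $2\sqrt n$, and let $\sigma\sim\chi^n$. For any fixed $c\ge2$, let $q$ be the least power of four with $q\ge n^c$. No polynomial time algorithm distinguishes, with constant advantage, independent samples $(a,\langle a,\sigma\rangle+e\bmod q)$, where $a$ is uniform on $\mathbb Z_q^n$ and $e\sim\chi$, from uniform samples.*

Except with negligible probability, $\sigma\ne0$ and all entries of $\sigma$ and all errors have magnitude at most $n$. We assume this below. We take $q\ge n^6$ and $n$ large, and we put $\eta=q^{-1/2}$.

A sample $(a,a_0)$, represented in $[-q/2,q/2)$, encodes a bit $o\in\{0,1\}$ as follows. Draw $\zeta\in[0,1)^n$, $U\in[-\eta/10,\eta/10]$ and $\lambda\in[1,2]$ independently and uniformly. Set

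$$\xi=\frac{a+\zeta}q,\qquad X=\lambda\Big(\xi,\ \frac{a_0}q+U+o\eta\Big),\qquad\operatorname{Enc}(o)=(1,\tilde X\otimes\tilde X),$$

where $\tilde X$ is $qX$ rounded to the nearest integer vector. Thus $d=(n+1)^2+1$ and $b=\mathcal O(\log q)$. Define $w^*$ by

$$\big\langle w^*,(1,\tilde X\otimes\tilde X)\big\rangle=\big\langle(-\sigma,1),\tilde X\big\rangle^2-q/4.$$

**Lemma 7.** *For uniform samples, $\operatorname{Enc}(0)$ and $\operatorname{Enc}(1)$ are within total variation $\eta$. For LWE samples with secret $\sigma$, there are $p\ge n^{-2}$ and laws $Q_0,Q_1,Q_\perp$ such that $\operatorname{Enc}(o)$ is within total variation $\mathcal O(n^2\eta)$ of*

$$pQ_o+(1-p)Q_\perp.$$

*The score under $w^*$ is negative on $Q_0$ and positive on $Q_1$ and $Q_\perp$.*

*Proof.* In the uniform case, changing $o$ shifts a uniform variable on $q$ grid points by $\sqrt q$ steps. This proves the first claim.

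In the LWE case, $\xi$ is uniform on $[-\frac12,\frac12)^n$, and $\langle\sigma,\xi\rangle$ is uniform modulo one. Let $-j$ be the integer nearest to $\langle\sigma,\xi\rangle$. Except with probability $4n^2/q$,

$$\frac{a_0}q=\langle\sigma,\xi\rangle+j+e',\qquad e'=\frac{e-\langle\sigma,\zeta\rangle}q,\qquad|e'|\le\frac{2n^2}q.$$

Shifting $U$ by $e'$ changes its law by at most $10n^2\eta$. Up to total variation $\mathcal O(n^2\eta)$, we may therefore assume that

$$Z:=\langle(-\sigma,1),X\rangle=\lambda(j+U+o\eta).$$

The pair $(\lambda\xi,Z)$ determines $X$.

Let $p=\Pr(j=0)$. The density of $\langle\sigma,\xi\rangle$ is symmetric, log-concave and supported in $[-n^2/2,n^2/2]$, so $p\ge n^{-2}$. Let $Q_o$ be the law of the encoding given $j=0$. Let $Q_\perp$ be its law given $j\neq0$, for $o=0$. Under $Q_0$, $Q_1$ and $Q_\perp$ respectively,

$$|qZ|\le\sqrt q/5,\qquad qZ\ge0.9\sqrt q,\qquad|qZ|\ge q/2.$$

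Rounding changes $qZ$ by at most $n^2=o(\sqrt q)$, so the signs are as stated.

It remains to show that the bit is hidden when $j\ne0$. Fix $U$, and put $\varrho=(j+U+\eta)/(j+U)$, so that $|\varrho-1|\le2\eta$. Consider the map $(\xi,\lambda)\mapsto(\varrho\xi,\lambda/\varrho)$. It stays in the domain and preserves $j$, unless a coordinate is within $\mathcal O(\eta)$ of its boundary or $\langle\sigma,\xi\rangle$ is within $n^2\eta$ of a half-integer. These exceptions have probability $\mathcal O(n^2\eta)$.

Elsewhere the map is injective and has Jacobian $\varrho^{n-1}=1+\mathcal O(n\eta)$. Encoding $1$ at the image gives the same pair $(\lambda\xi,Z)$ as encoding $0$ at the original point. The two laws restricted to $j\ne0$ therefore differ by $\mathcal O(n^2\eta)$. ∎

For $\Phi\ne0$ and $|f|<\frac12$, define an input $(\Phi,f)$ with two equally likely feature vectors. The vector $0$ has loss $\frac12$. The vector $\Phi$ has loss $0$ with probability $\frac12+f$, and loss $1$ otherwise.

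Fix $\tau>0$ and an integer $r\ge2$, and put $f_i=(2i-1)\tau$. Let $I_{\rm even}$ and $I_{\rm odd}$ be $\mathrm{Binomial}(r,\frac12)$ variables conditioned on their parity. The value $f_{I_{\rm odd}}$ is always positive, while $f_{I_{\rm even}}$ is negative with probability $2^{1-r}$.

**Lemma 8.** *If $4r\tau\sqrt k\le\frac12$, then lists of length $k$ from the random inputs $(\Phi,f_{I_{\rm even}})$ and $(\Phi,f_{I_{\rm odd}})$ are within total variation $2(4r\tau\sqrt k)^r$.*

*Proof.* Condition on the positions holding $\Phi$, and write $\omega_i=1-2\Delta_i$ at those positions. Relative to $f=0$, the likelihood is

$$\prod_i(1+2f\omega_i)=\sum_S(2f)^{|S|}\prod_{i\in S}\omega_i.$$

The alternating sum $\sum_i(-1)^i\binom ri f_i^m$ vanishes for $m<r$. So the two mixtures have equal coefficients when $|S|<r$. The other coefficients differ by at most $2(4r\tau)^{|S|}$. By orthonormality, the squared $L_2$ distance between the likelihoods is at most $4\sum_{m\ge r}k^m(4r\tau)^{2m}\le\frac{16}3(4r\tau\sqrt k)^{2r}$. The claim follows by Cauchy–Schwarz. ∎

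**Theorem 2 (Short Lists Are Hard).** *Assume LWE, and fix $C\ge1$ and $\gamma\in(0,1]$. There is no learner that*

- *runs in time $(db/\varepsilon)^C$,*
- *uses only lists of length at most $(db)^C\varepsilon^{-2+\gamma}$, and*
- *on every well specified distribution returns, with probability at least $2/3$, a score $g$ with $R(g)\le R^*+\varepsilon$.*

*This holds even if $g$ may be any circuit acting on the features, and every link is logistic with an input-dependent temperature.*

*Proof.* Suppose such a learner exists. Choose integer constants $A$ and $r$ with $A\gamma/2\ge3C+7$ and $r\gamma/4\ge2C+1$. Put $\varepsilon=n^{-A}$ and $\tau=n^3\varepsilon$. Choose the polynomial modulus $q$ so that $\eta\le\varepsilon^{2C+2}$.

For large $n$ we have $db\le n^3\le1/\varepsilon$. The learner thus requests at most $\varepsilon^{-2C}$ lists. Their lengths satisfy

$$k\tau^2\le n^{3C+6}\varepsilon^\gamma\le\varepsilon^{\gamma/2}/n,$$

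so $4r\tau\sqrt k\le\varepsilon^{\gamma/4}$.

Answer each request as follows. Draw $I=I_{\rm even}$ and set $o=\mathbf 1(I\ne0)$. Compute $\Phi=\operatorname{Enc}(o)$ from a fresh sample, and return a list from the input $(\Phi,f_I)$. Stop the learner at its time bound, and take $g=0$ if it has returned nothing.

*Case (i): LWE samples.* Define a distribution $\mathcal D$ of inputs by drawing $I$ and $o$ as above, and then

- with probability $p$, taking $(\Phi,f_I)$ with $\Phi\sim Q_o$;
- otherwise, taking $(\Phi,f_{I_{\rm odd}})$ with $\Phi\sim Q_\perp$.

Under $\mathcal D$, the sign of $f$ always equals the sign of $\langle w^*,\Phi\rangle$. So $\mathcal D$ is well specified, and each link can be taken logistic with a suitable positive temperature. By Lemmas 7 and 8, each simulated list is within total variation $\mathcal O(\varepsilon^{2C+1})$ of a list from $\mathcal D$. The learner therefore has excess risk at most $\varepsilon$ on $\mathcal D$ with probability at least $\frac23-o(1)$.

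Suppose it does. By (2), an input on which $g$ ties or reverses $0$ and $\Phi$ has conditional excess risk at least $\tau/4$. Such inputs have probability at most $4\varepsilon/\tau=4n^{-3}$. Let $E=\{\Phi:g(\Phi)<g(0)\}$. Both values of $o$ have constant probability, so

$$pQ_0(E)\ge p-\mathcal O(n^{-3}),\qquad pQ_1(E)+(1-p)Q_\perp(E)=\mathcal O(n^{-3}).$$

Lemma 7 now gives

$$\Pr(\operatorname{Enc}(0)\in E)-\Pr(\operatorname{Enc}(1)\in E)\ge n^{-2}-\mathcal O(n^{-3}).\tag{11}$$

*Case (ii): uniform samples.* By Lemma 7, the left side of (11) is at most $\eta=o(n^{-2})$ for every $g$.

With $n^5$ fresh samples, we can estimate this difference to within $n^{-2}/4$ with probability $1-o(1)$. This distinguishes the two cases in polynomial time, contradicting LWE. ∎

## 6 Discussion

Theorems 1 and 2 give a computational reason to sample many outputs per input. With lists of length $k$, an efficient learner can reach excess risk $k^{-1/2}$, up to factors polynomial in $d$, $b$ and $\log k$. In the worst case, no polynomial number of additional inputs improves the exponent. The number of labeled outputs is not the obstacle, since Algorithm 2 has the optimal dependence on $\varepsilon$ up to logarithms. What matters is how the outputs are grouped.

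Blaschko et al. [5] observed that a bipartite preference graph performs best at the cutoff for which it was built, while the complete graph is more stable across cutoffs. In the well specified case there is no need to choose. The maximum over $\alpha$ in Theorem 1 is inside the expectation, so the cutoff may be set after training and separately for each input.

The results have limits. The polynomial in $d$ and $b$ is very large, and we make no claim that Algorithm 2 is practical. The hard instances have $\varepsilon$ inverse polynomial in $d$, so they determine the exponent of $1/\varepsilon$ and leave the best dependence on $d$ open. Theorem 1 also requires the optimal ranking to be linear.

## 7 Conclusions

When a linear score is Bayes optimal, the structured output ranking risk can be minimized by cutting planes at the optimal rate in $\varepsilon$, up to logarithms. This holds for every distribution of bounded precision features and for arbitrary input-dependent links. Under LWE, the exponent of $1/\varepsilon$ in the list length needed for polynomial time learning is exactly two.
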